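\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xx}{\mathbf{x}}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[Realizing a DAE globally in time]{On the number of states needed to realize\\ a differential-algebraic equation globally in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
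The input and the output of a rational dynamical system are related by a differential-algebraic equation (DAE). Pavlov and Pogudin proved that a DAE of order $h$ arising in this way also arises from a rational system with $h$ states. The trajectories of the smaller system, however, may run into poles. We ask how many states a rational system on an affine space needs in order to keep both the DAE and the response of a given initial state to all inputs.

We show that no function of the order bounds this number. For complex-valued signals and every $n\geqslant 3$, we give an explicit second-order DAE for which $n+3$ states suffice and $n$ states do not. For real signals, we construct third-order DAEs having a realization with $2n+3$ states whose solutions exist for all time, while in every real rational realization with at most $n+1$ states each initial state is driven to a pole or to infinity by some polynomial input. For first-order DAEs two states always suffice, so over $\CC$ the gap becomes unbounded exactly at order two.
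\end{abstract}

\keywords{differential-algebraic equations, rational dynamical systems, realization theory, lower bounds}

\maketitle

\section{Introduction}

Consider a system with one input $u$ and one output $y$ in the state-space form
\begin{equation}\label{eq:system}
  \xx' = \mathbf{f}(\xx,u),\qquad y = g(\xx,u),
\end{equation}
where $\xx=(x_1,\ldots,x_m)$ and $\mathbf f,g$ are rational. Eliminating $\xx$ leaves a single DAE $P(y,u)=0$, and~\eqref{eq:system} is called a \emph{realization} of $P$. Forsman~\cite{Forsman} related the realizability of equations without inputs to unirationality. Pavlov and Pogudin~\cite[Theorem~3.2]{PP} proved that a realizable DAE of order $h$ has a realization with $h$ states, the smallest possible number. Falkensteiner, Pavlov, and Sendra~\cite{FPS} noted that the proof also works over $\RR$, and they studied real and observable realizations.

These results concern function fields and do not control where the denominators vanish. For example, the equation
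\begin{equation}\label{eq:Pn}
  P_n := n\,y\,(y')^{n-2}\,(y''-uy)-(y')^n+1=0
\end{equation}
has the two-dimensional realization
\[
  x_1'=x_2,\qquad x_2'=ux_1+\frac{x_2^n-1}{n\,x_1x_2^{n-2}},\qquad y=x_1 .
\]
The pair $u=0$, $y=t-1$ solves~\eqref{eq:Pn}, but this system hits a pole at $t=1$. Sussmann's theorem~\cite{Sussmann} has no such defect: it reduces a complete analytic system to a minimal one with the same input-output map for all time. Its state space, however, is a manifold. The minimal rational realizations of~\cite{NS} live on varieties, and the theory for Nash systems in~\cite{NP} is local in time. The advantage of~\cite[Theorem~3.2]{PP} is that the state space remains an affine space. One may hope to keep this advantage and also keep the input-output map, perhaps with $h+1$ or $2h+1$ states.

We prove that no bound in terms of $h$ exists. Throughout, the competing systems are arbitrary rational realizations of the same DAE, and the initial state is chosen before the input.
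\begin{itemize}
\item \emph{Complex signals, order two} (Theorem~\ref{thm:complex}). For $n\geqslant3$, a single realization of $P_n$ with $n+3$ states reproduces the input-output map of every state of every realization. In a realization with at most $n$ states, every initial state has a polynomial input under which the trajectory breaks down although the output stays analytic.
\item \emph{Real signals, orders three and four} (Theorem~\ref{thm:real}). For $n\geqslant2$, there is a third-order DAE that has a complete realization with $2n+3$ states and none with at most $n+1$ states. There is also a fourth-order DAE that has a complete \emph{polynomial} realization with $2n+4$ states and no complete rational one with at most $n+1$ states.
\item \emph{Order one} (Theorem~\ref{thm:first}). Over both $\RR$ and $\CC$, two states are enough.
\end{itemize}
We do not know of an earlier lower bound for this problem that grows while the order stays fixed. The case of real second-order equations is not settled here.

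The reason for the lower bound can be seen in~\eqref{eq:Pn}. At a zero of $y$, the derivative $y'$ is an $n$-th root of unity. In any realization, unique factorization therefore splits the output function into $n$ factors, one for each root. By varying the input, we make $n-1$ of the factors wind around zero independently while the final value of $(y,y')$ stays fixed. The state has to store these $n-1$ angles in addition to $y$ and $y'$.

The geometric ingredients are classical. The surface behind~\eqref{eq:Pn} is a Danielewski surface, the splitting of the output is the usual lifting to a Cox space~\cite{Cox}, and our upper bounds use Danielewski's fibre product trick~\cite{Danielewski,Fieseler}. The lower bound is a topological relative of the incompressibility of products of conics~\cite{KM}, although we do not use that result.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:theory} proves general lower and upper bounds. They are applied to complex systems in Section~\ref{sec:complex} and to real ones in Section~\ref{sec:real}. Section~\ref{sec:first} treats order one, and Section~\ref{sec:examples} gives two examples that delimit the results.

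\section{Preliminaries}\label{sec:prelim}

The field $\KK$ is $\RR$ or $\CC$. Coefficients, states, and signals take values in $\KK$, and time is always real.

\subsection{Realizations and models}

\begin{notation}
We write $u^{(\infty)}=(u,u',u'',\ldots)$ and $\partial_j=\partial/\partial u^{(j)}$. The \emph{Lie derivative} of a system $\Sigma$ of the form~\eqref{eq:system} is the derivation
\[
  \LL=\sum_{i=1}^m f_i\frac{\partial}{\partial x_i}+\sum_{j\geqslant0}u^{(j+1)}\partial_j
\]
of the field $\KK(\xx,u^{(\infty)})$. The number $m$ is the \emph{dimension} of $\Sigma$.
\end{notation}

The \emph{input-output equation} of $\Sigma$ is the irreducible differential polynomial $P(y,u)$ of least order $h$ in $y$ that vanishes under $y^{(i)}\mapsto\LL^i g$. It is unique up to a constant factor, and $\Sigma$ is called a \emph{realization} of $P$. The system is \emph{input-affine} if $\mathbf f$ and $g$ are affine in $u$.

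We will also use systems on varieties as an auxiliary tool.

\begin{definition}[Models]
A \emph{model} on a smooth irreducible locally closed subvariety $X$ of an affine space is a system
\[
  S\colon\qquad \xi'=V_0(\xi)+uV_1(\xi),\qquad y=\gamma_0(\xi)+u\gamma_1(\xi),
\]
where the rational vector fields $V_0,V_1$ on $X$ and the rational functions $\gamma_0,\gamma_1$ are regular at every point of $X(\KK)$. Its input-output equation is defined as above, with $\KK(X)$ in place of $\KK(\xx)$.
\end{definition}

The word ``realization'' is reserved for systems on an affine space. Suppose that a dominant rational map $\psi\colon\Aff^m\dashrightarrow X$ satisfies
\begin{equation}\label{eq:equivariant}
  \LL\psi=V_0(\psi)+uV_1(\psi),\qquad g=\gamma_0(\psi)+u\gamma_1(\psi).
\end{equation}
Then $\psi^*$ is an embedding of differential fields, so $\Sigma$ and $S$ have the same input-output equation. We say that $\psi$ is \emph{defined} at a point if all its coordinates are regular there and its value lies in $X$.

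\subsection{Input-output maps}

Let $Q(\xx,u)$ be the least common denominator of $\mathbf f$ and $g$. The \emph{domain} of $\Sigma$ is the set $Q\neq0$ in $\KK^{m+1}$. A \emph{state} is a point $\xx_0$ such that $(\xx_0,u_0)$ lies in the domain for some $u_0$. For a model, the domain is $X(\KK)\times\KK$.

\begin{definition}[Admissible inputs]
An \emph{input} is a continuous function $u\colon[0,T]\to\KK$ with $T>0$. It is \emph{admissible} for a state $\xx_0$ if the system has a solution on $[0,T]$ with $\xx(0)=\xx_0$ such that $(\xx(t),u(t))$ stays in the domain.
\begin{itemize}
\item A system is \emph{complete} if every input is admissible for every state.
\item A state $\widetilde\xx_0$ of one system \emph{reproduces} a state $\xx_0$ of another if every input admissible for $\xx_0$ is admissible for $\widetilde\xx_0$ and gives the same output.
\end{itemize}
\end{definition}

If $(\xx_0,u(0))$ lies in the domain and $u$ is not admissible, then the trajectory leaves every compact subset of the domain by time $T$. This is what we mean by being driven to a pole or to infinity.

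\section{Theory}\label{sec:theory}

\subsection{Comparing a realization with a model}

For a system or a model, let $F=\KK(u^{(\infty)},g,\LL g,\ldots)$ and $E=F\cap\KK(\xx)$. The next lemma is a version of known facts about observation fields, cf.~\cite{WS} and~\cite[Lemma~3.3]{PP}.

\begin{lemma}\label{lem:field}
Let $P$ be the input-output equation, and let $h$ be its order.
\begin{enumerate}
\item We have $F=E(u^{(\infty)})$, so $E$ has transcendence degree $h$ over $\KK$.
\item The differential field $F$, with its elements $u,y$ and its subfield $E$, depends only on $P$.
\item For a model, $E$ contains $\gamma_0,\gamma_1$ and is stable under $V_0$ and $V_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $P=0$ shows that $F$ is generated by $u^{(\infty)}$ and $g,\ldots,\LL^hg$. So $F$ and its derivation $\LL$ are determined by $P$. For $j>h$, the derivation $\partial_j$ annihilates $g,\ldots,\LL^hg$. Hence it preserves $F$, and its restriction to $F$ is determined by $P$. Since $\partial_{j-1}=[\partial_j,\LL]$ for $j\geqslant1$, the same holds for every $\partial_j$. The field $E$ is the common kernel of these restrictions, which proves~(2).

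The fields $F$ and $\KK(\xx)$ are linearly disjoint over $E$. Indeed, take a shortest $F$-linear relation among elements of $\KK(\xx)$, normalized to have a coefficient $1$. Applying the $\partial_j$ shows that all its coefficients lie in $E$. Now let $a\in F$. Clearing denominators gives a nontrivial $\KK(\xx)$-linear relation among the elements $aM$ and $M$, where $M$ runs over the monomials in $u^{(\infty)}$. By linear disjointness there is such a relation over $E$, so $a\in E(u^{(\infty)})$. This proves~(1).

Finally, if $b_0+ub_1\in F$ with $b_0,b_1\in\KK(X)$, then applying $\partial_0$ gives $b_0,b_1\in E$. We use this for the output and for $\LL e$ with $e\in E$ to get~(3).
\end{proof}

A model is \emph{observable} if $E=\KK(X)$. In this case Lemma~\ref{lem:field} gives, for every realization $\Sigma$ of its input-output equation, a dominant map $\psi\colon\Aff^m\dashrightarrow X$ satisfying~\eqref{eq:equivariant}. We call it the \emph{comparison map}.

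\begin{lemma}\label{lem:regular}
Let $\psi$ be defined at a state $\xx_0$, and let $u$ be admissible both for $\xx_0$ in $\Sigma$ and for $\psi(\xx_0)$ in $S$. Then $\psi$ is defined along the whole trajectory $\xx(t)$, and $\psi(\xx(t))$ is the trajectory of $S$.
\end{lemma}

\begin{proof}
As long as $\psi$ is defined at $\xx(t)$, the second claim follows from~\eqref{eq:equivariant}. Suppose that $t^*>0$ is the first time at which it is not defined. Choose a complex ball $B$ around $\xx_0$ so small that $\psi$ is defined on $B$ and the flows $\Phi_t$ of $\Sigma$ and $\Psi_t$ of $S$ exist on $B$ and $\psi(B)$ for all $t\leqslant t^*$. These flows are holomorphic in the initial point, and each $\Phi_t$ is biholomorphic onto its image.

Let $a/b$ be a coordinate of $\psi$ in lowest terms, and let $c_t$ be the same coordinate of $\Psi_t\circ\psi$. For $t<t^*$, we have $a\circ\Phi_t=(b\circ\Phi_t)\,c_t$ near $\xx_0$, hence on all of $B$. By continuity, this also holds for $t=t^*$. So $a/b$ is holomorphic, and therefore regular, at $\xx(t^*)$. By continuity again, $\psi(\xx(t^*))=\Psi_{t^*}(\psi(\xx_0))\in X$. This is a contradiction.
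\end{proof}

\subsection{A lower bound}

\begin{notation}
Let $n\geqslant2$, let $c_1,\ldots,c_n\in\KK$ be distinct, and put $p(w)=\prod_j(w-c_j)$. Let $\TT=C_1\times\cdots\times C_{n-1}$ be a product of circles with base points. We identify $C_j$ with the coordinate circle through the base point of $\TT$.
\end{notation}

\begin{definition}[Linking maps]
A continuous map $(\chi,w)\colon\TT\times[0,1]\to\CC^2$ is \emph{linking} if $\chi$ has no zeros on $\TT\times\{1\}$ and, for each $j<n$, there is a closed disc $\Delta_j\subset C_j\times(0,1)$ such that:
\begin{enumerate}
\item[(L1)] $\chi$ has no zeros on $\partial\Delta_j$ and has winding number $\pm1$ along it;
\item[(L2)] on $\Delta_j$, we have $w\neq c_i$ for all $i\neq j$;
\item[(L3)] on $(C_j\times[0,1])\setminus\operatorname{int}\Delta_j$, we have $(\chi,w)\neq(0,c_i)$ for all $i<n$.
\end{enumerate}
\end{definition}

By compactness, every map uniformly close to a linking map is linking.

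\begin{lemma}\label{lem:link}
Let $U\subset\CC^m$ be the complement of the zero set of a nonzero polynomial. Let $\chi,w\in\CC[U]$ be nonconstant, with $\chi$ dividing $p(w)$. Let $\Gamma\colon\TT\times[0,1]\to U$ be continuous and constant on $\TT\times\{0\}$, and assume that $(\chi,w)\circ\Gamma$ is linking. If $\Gamma(\cdot,1)$ is homotopic in $U\setminus\{\chi=0\}$ to a map into a complex submanifold $Y$, then $\dim_\CC Y\geqslant n-1$.
\end{lemma}

\begin{proof}
The ring $\CC[U]$ is a unique factorization domain, so $\chi=A_1\cdots A_n$ with $A_i$ dividing $w-c_i$. At a zero of $A_i$ we have $(\chi,w)=(0,c_i)$.

Fix $j<n$ and pull the $A_i$ back by $\Gamma$ to the cylinder $C_j\times[0,1]$. If $i<n$ and $i\neq j$, then $A_i$ has no zeros on the cylinder by (L2) and (L3). It is constant on $C_j\times\{0\}$, so its winding number along $C_j\times\{1\}$ is zero. The function $A_j$ has no zeros outside $\operatorname{int}\Delta_j$ by (L3), and $\prod_{i\neq j}A_i$ has none on $\Delta_j$ by (L2). So (L1) implies that $A_j$ has winding number $\pm1$ along $\partial\Delta_j$, and hence along $C_j\times\{1\}$.

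Thus $(A_1,\ldots,A_{n-1})\circ\Gamma(\cdot,1)\colon\TT\to(\CC^*)^{n-1}$ is an isomorphism on $H^1$, and therefore on $H^{n-1}$. Consequently, the cohomology class of the closed holomorphic form
\[
  \omega=\frac{dA_1}{A_1}\wedge\cdots\wedge\frac{dA_{n-1}}{A_{n-1}}
\]
on $U\setminus\{\chi=0\}$ has nonzero pullback to $\TT$. If $\dim_\CC Y<n-1$, then $\omega|_Y=0$ and this pullback would vanish.
\end{proof}

Now let $S$ be an observable model on $X$. Assume that we are given:
\begin{itemize}
\item a dominant projection $\pr\colon X\to\Aff^d$ to $d$ of the coordinates;
\item nonconstant complex polynomials $\chi,w$ in these $d$ coordinates such that $p(w)/\chi$ agrees on $X$ with a complex polynomial in all the coordinates.
\end{itemize}

\begin{definition}[Linking families]
Let $\xi_0\in X(\KK)$, $u_0\in\KK$, and $q\in\KK^d$. A \emph{linking family from $(\xi_0,u_0)$ to $q$} consists of inputs $u_\theta\colon[0,T_\theta]\to\KK$ for $\theta\in\TT$, admissible for $\xi_0$ with trajectories $\xi_\theta$, such that:
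\begin{itemize}
\item $T_\theta$ and $u_\theta(T_\theta t)$ are continuous in $(\theta,t)\in\TT\times[0,1]$;
\item $u_\theta(0)=u_0$ and $\pr(\xi_\theta(T_\theta))=q$ for all $\theta$;
\item the map $(\theta,t)\mapsto(\chi,w)(\xi_\theta(T_\theta t))$ is linking.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:lower}
Assume that linking families from $(\xi_0,u_0)$ to $q$ exist for a Zariski dense set of points $q$. Let $\Sigma$ be a realization of the input-output equation of $S$ of dimension $m<n-1+d$. Let $\xx_0$ be a state at which the comparison map is defined, with $\psi(\xx_0)=\xi_0$. Then there is a polynomial input $u$ with $u(0)=u_0$ that is admissible for $\xi_0$ in $S$ and is not admissible for $\xx_0$ in $\Sigma$.
\end{proposition}

\begin{proof}
Let $U\subset\CC^m$ be the set where all coordinates of $\psi$ are regular. We use Verdier's theorem~\cite[Corollaire~5.1]{Verdier}: a morphism of complex algebraic varieties is a locally trivial topological fibration over a dense Zariski open subset of the target. Apply it to the dominant morphism $\pr\circ\psi\colon U\to\CC^d$, and call the resulting open set $O$. After shrinking $O$, we may assume that $\chi\neq0$ on $O$ and, by generic smoothness, that the fibres over $O$ are complex manifolds of dimension $m-d$. Choose $q\in O$ for which a linking family exists, and a ball $B\subset O$ around $q$ over which the fibration is trivial.

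Replace each function $t\mapsto u_\theta(T_\theta t)$ by its Bernstein polynomial of a large degree independent of $\theta$. This keeps the value $u_0$ at $t=0$ and the continuity in $\theta$, and the approximation is uniform on $\TT\times[0,1]$. By continuous dependence of solutions, the new inputs are admissible for $\xi_0$, their trajectories still give a linking map, and their endpoints project into $B$.

Suppose that all the new inputs are admissible for $\xx_0$, with trajectories $\xx_\theta$. The map $\Gamma(\theta,t)=\xx_\theta(T_\theta t)$ is continuous. By Lemma~\ref{lem:regular}, it takes values in $U$, and $(\chi,w)\circ\psi\circ\Gamma$ is linking. The image of $\Gamma(\cdot,1)$ lies in the preimage of $B$. This preimage avoids $\chi=0$ and deformation retracts onto the fibre over $q$. Lemma~\ref{lem:link} now gives $m-d\geqslant n-1$, a contradiction.
\end{proof}

\subsection{An upper bound}

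\begin{notation}
If $\KK=\CC$, let $\delta=1$ and $\Nm(a)=a$. If $\KK=\RR$, let $\delta=2$, equip $\Aff^2$ with the multiplication of complex numbers, and let $\Nm(a)=a\bar a$. In both cases, put
\[
  Z=\{(\chi,w,z)\in\Aff^\delta\times\Aff^1\times\Aff^1 : \Nm(\chi)\,z=p(w)\}.
\]
This hypersurface is irreducible, and it is smooth because $p$ has simple roots.
\end{notation}

\begin{proposition}\label{prop:upper}
There are a polynomial $W$ on $\Aff^{\delta n+3}$ and a morphism $\psi_0\colon\{W\neq0\}\to Z$, surjective on $\KK$-points, with the following properties.
\begin{enumerate}
\item The function $\chi\circ\psi_0$ is polynomial, and $w\circ\psi_0$ is regular at no point of $W=0$.
\item Every rational vector field $V$ on $Z$ has a lift $\widetilde V$, depending $\KK(Z)$-linearly on $V$. It satisfies $\widetilde V(W)=0$ and is regular over every point where $V$ is regular.
\item For a model on an open subset of $Z$, every trajectory lifts, from every $\KK$-point above its initial point, to a solution of $\xx'=\widetilde V_0+u\widetilde V_1$ in $\{W\neq0\}$.
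\end{enumerate}
\end{proposition}

\begin{proof}
For $a=(a_1,\ldots,a_n)\in(\Aff^\delta)^n$, put $\alpha_j=\Nm(a_j)$ and $N=\prod_j\alpha_j$. Let
\[
  \widetilde Z=\{(a,b,w) : \alpha_jb_j=w-c_j\text{ for }1\leqslant j\leqslant n\}.
\]
It maps to $Z$ by $\chi=\prod a_j$ and $z=\prod b_j$.

\textbf{Lifting to $\widetilde Z$.} The open sets $Z_k=\{w\neq c_i\text{ for all }i\neq k\}$ cover $Z$. Over $Z_k$, the $a_i$ with $i\neq k$ are arbitrary subject to $\alpha_i\neq0$. They determine the other coordinates:
\[
  a_k=\frac{\chi}{\prod_{i\neq k}a_i},\qquad b_i=\frac{w-c_i}{\alpha_i}\quad(i\neq k),\qquad b_k=\frac{z}{\prod_{i\neq k}b_i}.
\]
So the preimage of $Z_k$ is $Z_k\times\{\Nm\neq0\}^{n-1}$. In particular, $\widetilde Z$ is smooth and irreducible, and $\widetilde Z(\KK)\to Z(\KK)$ is onto.

Let $\ell_j(w)=p(w)/\bigl(p'(c_j)(w-c_j)\bigr)$, so that $\sum_j\ell_j=1$. Extend $V$ to $\widetilde Z$ by
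\[
  \widetilde V(a_j)=a_j\,\frac{\ell_j(w)}{\chi}\,V(\chi),\qquad 1\leqslant j\leqslant n.
\]
This is consistent with $\chi=\prod a_j$. For $i\neq k$, the function
\[
  \frac{\ell_i(w)}{\chi}=\frac{\Nm(\chi)}{\chi}\cdot\frac{z}{p'(c_i)(w-c_i)}
\]
is regular on $Z_k$. Hence $\widetilde V$ is regular wherever $V$ is. Moreover, over a piece of a trajectory lying in $Z_k$, each $a_i$ with $i\neq k$ obeys a scalar homogeneous linear equation. Its solution exists on the whole piece and stays nonzero. Since a trajectory splits into finitely many such pieces, all trajectories lift to $\widetilde Z$.

\textbf{Passing to an affine space.} Take new variables $r,e,s$, and put
\[
  N_j=N/\alpha_j,\qquad M_0=\sum_j N_j,\qquad M_1=\sum_j c_jN_j,\qquad W=rM_0+eN.
\]
At any complex point of $\widetilde Z$, at most one $\alpha_j$ vanishes. So $M_0$ and $N$ have no common zero there, and $r_0M_0+e_0N=1$ for some $r_0,e_0\in\KK[\widetilde Z]$. Consider
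\[
  Z'=\{(a,r,e):W=1\},\qquad G=\{(a,b,w,r,e):(a,b,w)\in\widetilde Z,\ W=1\}.
\]
The formulas $(r,e)=(r_0+\tau N,\;e_0-\tau M_0)$ and $\tau=re_0-er_0$ give $G\cong\widetilde Z\times\Aff^1$.

We also have $G\cong Z'\times\Aff^1$. In one direction, put $s=r\sum_j b_j+ew$. In the other, put
\[
  w=rM_1+sN,\qquad b_j=r\,\frac{M_1-c_jM_0}{\alpha_j}+(s-c_je)N_j,
\]
where the fraction is a polynomial. On $G$ we have
\[
  w-rM_1=r\sum_j N_j(w-c_j)+ewN=sN.
\]
So the two morphisms are mutually inverse where $N\neq0$, and hence everywhere, since $G$ and $Z'$ are irreducible.

Rescaling $(r,e)$ identifies the open set $\{W\neq0\}$ in the space with coordinates $(a,r,e,s)$ with $Z'\times\Aff^1\times(\Aff^1\setminus\{0\})$. Therefore
\[
  \{W\neq0\}\cong\widetilde Z\times\Aff^1\times(\Aff^1\setminus\{0\}),
\]
where the last two coordinates are $\tau$ and $W$. Let $\psi_0$ be the projection to $Z$, and extend $\widetilde V$ by $\widetilde V(\tau)=\widetilde V(W)=0$. This gives (2) and (3). Finally, $\chi\circ\psi_0=\prod a_j$ and $w\circ\psi_0=rM_1/W+sN$. Since $W$ is irreducible and does not divide $rM_1$, we obtain~(1).
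\end{proof}

\section{Second-order DAE with complex signals}\label{sec:complex}

In this section, $\KK=\CC$.

\begin{theorem}\label{thm:complex}
Let $n\geqslant3$, and let $P_n$ be the second-order equation~\eqref{eq:Pn}.
\begin{enumerate}
\item There is an input-affine realization $\Sigma_n$ of $P_n$ of dimension $n+3$ such that every state of every realization of $P_n$ is reproduced by a state of $\Sigma_n$.
\item Let $\Sigma$ be a realization of $P_n$ of dimension at most $n$, and let $(\xx_0,u_0)$ lie in its domain. There is a polynomial input $u\colon[0,T]\to\CC$ with $u(0)=u_0$ that is not admissible for $\xx_0$, although the output continues analytically along $[0,T]$. Moreover, $\xx_0$ reproduces no state of $\Sigma_n$.
\end{enumerate}
\end{theorem}

Take $p(w)=w^n-1$ and $X=\{\chi z=w^n-1,\ w\neq0\}\subset Z$. Consider the model
\begin{equation}\label{eq:complexmodel}
  S\colon\qquad \chi'=w,\qquad w'=\frac{z}{nw^{n-2}}+u\chi,\qquad z'=nuw^{n-1},\qquad y=\chi.
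\end{equation}
It is tangent to $X$, because $(\chi z)'=wz+nu\chi w^{n-1}=(w^n)'$. It is observable, because $\CC(X)=\CC(\chi,w)$. Its input-output equation is $P_n$, which is irreducible since it is linear in $y''$ with coprime coefficients. We take $\pr=(\chi,w)$, so $d=2$.

Fix a smooth function $\kappa\colon\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$.

\begin{lemma}\label{lem:complexfamily}
For every $(\xi_0,u_0)\in X(\CC)\times\CC$, there is a numbering of the roots of $p$ such that a linking family from $(\xi_0,u_0)$ to $q$ exists for every $q\in(\CC^*)^2$.
\end{lemma}

\begin{proof}
Number the roots so that $c_j=e^{2\pi\ii j/n}c_n$, and so that $c_n=w(\xi_0)$ if $\chi(\xi_0)=0$. Choose a smooth function $\eta\colon[0,T]\to\CC$ with nowhere vanishing derivative such that:
\begin{itemize}
\item near $t=0$, it is the output of $S$ from $\xi_0$ under the constant input $u_0$;
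\item it equals $c_n(t-t_j)$ on $n-1$ disjoint windows $[t_j-4,t_j+4]\subset(0,T)$;
\item its only zeros in $(0,T]$ are the $t_j$, and $(\eta(T),\eta'(T))=q$.
\end{itemize}
This is possible because any two germs of immersed curves in $\CC^*$ can be joined by an immersed curve in $\CC^*$.

Let $C_j$ be the boundary of the rectangle $[0,2\pi j/n]\times[-1,1]$, with base point $(0,1)$. For $\theta\in\TT$, let $y_\theta=\eta$ outside the windows. On the $j$-th window, write $\theta_j=(\varphi,\sigma)$ and $\tau=t-t_j$, and put
\[
  y_\theta=c_n\,e^{\ii\varphi\kappa(\tau/2)}\bigl(\tau+\ii\sigma\kappa(\tau)\bigr).
\]
Up to a factor of modulus one, $y_\theta'$ equals $1+\ii\sigma\kappa'(\tau)$ for $|\tau|\leqslant2$, and $1+\frac{\ii}{2}\varphi\tau\kappa'(\tau/2)$ for $|\tau|\geqslant2$. So $y'_\theta$ never vanishes.

Where $y_\theta\neq0$, we obtain a trajectory of $S$ by setting
\[
  \chi=y_\theta,\qquad w=y_\theta',\qquad z=\frac{w^n-1}{\chi},\qquad
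  u_\theta=\frac1\chi\Bigl(y_\theta''-\frac{z}{nw^{n-2}}\Bigr).
\]
The equation for $z'$ holds by tangency. Near $t=0$, this is the trajectory for the constant input $u_0$. For $t>0$, the zeros of $y_\theta$ occur only at $\tau=\sigma=0$. Near such a point of $\TT\times[0,T]$, the angle $\varphi$ is constantly $0$ or $2\pi j/n$. There $w$ is constantly $c_n$ or $c_j$, and the trajectory extends with $z=u_\theta=0$. So we have a continuous family of admissible inputs with the required endpoints.

Let $\Delta_j=\{\varphi=2\pi j/n,\ |\sigma|\leqslant\frac12,\ |\tau|\leqslant\frac12\}$. On this disc, $\chi=c_j(\tau+\ii\sigma)$ and $w=c_j$, which gives (L1) and (L2). On $C_j\times[0,T]$, the other windows have $\sigma=1$ and contain no zeros of $\chi$. So every zero of $\chi$ on this cylinder outside $\operatorname{int}\Delta_j$ has $w=c_n$. This gives (L3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
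For any realization $\Sigma$ of $P_n$, the comparison map is
\begin{equation}\label{eq:psi}
  \psi=\bigl(g,\ \LL g,\ n(\LL g)^{n-2}(\LL^2g-ug)\bigr).
\end{equation}
These functions depend only on $\xx$, and they are regular on the domain of $\Sigma$. Hence they are regular at every state. Furthermore, $\LL g$ cannot vanish at a state, since $P_n$ takes the value $1$ at $y'=0$. So $\psi$ is defined at every state, and it maps the trajectories of $\Sigma$ to those of $S$.

(1) Let $\Sigma_n$ be the system $\xx'=\widetilde V_0+u\widetilde V_1$, $y=\chi\circ\psi_0$ obtained from $S$ by Proposition~\ref{prop:upper}. It realizes $P_n$, and its comparison map is $\psi_0$. By parts (1) and (2) of that proposition and the previous paragraph, its states are exactly the points of $\psi_0^{-1}(X)$. By part (3), a state $\xx_0$ of $\Sigma$ is reproduced by any point of $\psi_0^{-1}(\psi(\xx_0))$.

(2) Put $\xi_0=\psi(\xx_0)$. Since $\dim\Sigma<n-1+2$, Lemma~\ref{lem:complexfamily} and Proposition~\ref{prop:lower} give a polynomial input with $u(0)=u_0$ that is admissible for $\xi_0$ and not for $\xx_0$. The output of $S$ under this input is the required analytic continuation.

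Suppose that $\xx_0$ reproduces a state $\widetilde\xx_0$ of $\Sigma_n$. Compare the outputs for the constant input $u_0$ on a short interval. By~\eqref{eq:psi}, we get $\psi_0(\widetilde\xx_0)=\xi_0$. Then $u$ is admissible for $\widetilde\xx_0$ but not for $\xx_0$, a contradiction.
\end{proof}

\section{Third- and fourth-order DAE with real signals}\label{sec:real}

In this section, $\KK=\RR$.

\begin{theorem}\label{thm:real}
Let $n\geqslant2$.
\begin{enumerate}
\item There is a third-order DAE that has a complete input-affine realization of dimension $2n+3$ and has the following property. For every realization of dimension at most $n+1$ and every $(\xx_0,u_0)$ in its domain, some polynomial input with $u(0)=u_0$ is not admissible for $\xx_0$.
\item There is a fourth-order DAE that has a complete input-affine polynomial realization of dimension $2n+4$ and has the same property for all $\xx_0$ outside a proper algebraic subset, which depends on the realization.
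\end{enumerate}
In particular, neither equation has a complete realization of dimension at most $n+1$.
\end{theorem}

Take $p(w)=(w-1)\cdots(w-n)$, and write $\chi=\xi_1+\ii\xi_2$ and $N=\xi_1^2+\xi_2^2$. Then $Z=\{Nz=p(w)\}\subset\Aff^4$. Choose $\lambda,\mu\in\mathbb{Q}[w]$ with $\lambda p'=1+\mu p$. Put $\nu=2\xi_2(\xi_1+w)$ and
\[
  D_0=\xi_2\frac{\partial}{\partial\xi_1}+w\frac{\partial}{\partial\xi_2}+\nu\lambda z\frac{\partial}{\partial w}+\nu\mu z^2\frac{\partial}{\partial z},
  \qquad
  D_1=N\frac{\partial}{\partial w}+p'\frac{\partial}{\partial z}.
\]
We have $D_0(Nz-p)=\nu\mu z\,(Nz-p)$ and $D_1(Nz-p)=0$, so both fields are tangent to $Z$. We take $\pr=(\xi_1,\xi_2,w)$, so $d=3$. Note that $p(w)/\chi=\bar\chi z$ on $Z$.

\begin{lemma}\label{lem:realfamily}
Let $\rho$ be a rational function on $Z$ that is regular on $Z(\RR)$ and is either everywhere positive or everywhere negative there. Consider the system $\xi'=\rho\,(D_0+uD_1)$. For every $(\xi_0,u_0)\in Z(\RR)\times\RR$, there is a numbering of the roots of $p$ such that a linking family from $(\xi_0,u_0)$ to $q$ exists for every $q\in\RR^3$ with $q_1>0$.
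\end{lemma}

\begin{proof}
A change of time along each trajectory replaces $\rho$ by its sign and preserves the definition of a linking family. The involution $\xi_2\mapsto-\xi_2$ sends $D_0$ to $-D_0$, fixes $D_1$, and conjugates $\chi$. Together with $u\mapsto-u$, it reduces the case $\rho=-1$ to $\rho=1$. So we assume that $\rho=1$.

A smooth function $\eta(t)$ determines a trajectory wherever $(\eta,\eta')\neq(0,0)$, namely
\[
  (\xi_1,\xi_2,w)=(\eta,\eta',\eta''),\qquad z=\frac{p(w)}{N},\qquad u=\frac{\eta'''-\nu\lambda z}{N}.
\]
On an interval where $\eta''$ is constantly a root of $p$, we get a trajectory with $z=u=0$, even through the points where $N=0$.

Number the roots so that $c_n=w(\xi_0)$ if $\chi(\xi_0)=0$. In that case $\xi_2'=c_n\neq0$, so every trajectory leaves $\chi=0$ at once. Choose a smooth $\eta\colon[0,T]\to\RR$ such that:
\begin{itemize}
\item near $t=0$, it is the coordinate $\xi_1$ of the trajectory from $\xi_0$ under the constant input $u_0$;
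\item it equals $c_n(t-t_j)^2/2$ on $n-1$ disjoint windows $[t_j-2,t_j+2]\subset(0,T)$;
\item its zeros in $(0,T]$ other than the $t_j$ are simple, and $(\eta,\eta',\eta'')(T)=q$.
\end{itemize}
To construct it, continue the initial germ until it becomes positive, and then keep it positive except at the $t_j$.

Let $C_j$ be the boundary of the rectangle of pairs $(c,\sigma)$ with $c$ between $c_j$ and $c_n$ and $|\sigma|\leqslant\frac14$. Its base point is $(c_n,\frac14)$. Let $\eta_\theta=\eta$ outside the windows. On the $j$-th window, write $\theta_j=(c,\sigma)$ and $\tau=t-t_j$, and put
\[
  \eta_\theta=(1-\kappa(\tau))\,\frac{c_n\tau^2}{2}+\kappa(\tau)\Bigl(\frac{c\tau^2}{2}+\sigma\Bigr).
\]
Since $c,c_n\geqslant1$, this is positive for $1\leqslant|\tau|\leqslant2$. For $|\tau|\leqslant1$, we have
\[
  \chi=\frac{c\tau^2}{2}+\sigma+\ii c\tau,\qquad w=c.
\]
So, for $t>0$, the zeros of $\chi$ occur only at $\tau=\sigma=0$. Near them $c$ is constantly $c_j$ or $c_n$, and $z=u=0$. We thus obtain a continuous family of admissible inputs with the required endpoints.

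On $\Delta_j=\{c=c_j,\ |\sigma|\leqslant\frac18,\ |\tau|\leqslant\frac12\}$, we have $w=c_j$, and $\chi$ is a diffeomorphism onto a neighbourhood of $0$. This gives (L1) and (L2). Every other zero of $\chi$ on $C_j\times[0,T]$ has $w=c_n$, which gives (L3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $H=1+z^6+|D_0|^2+|D_1|^2$, where $|D_i|^2$ is the sum of the squares of the coefficients of $D_i$. This polynomial is positive on $\RR^4$ and monic of degree six in $z$. The fields $D_i/H$ are bounded on $\RR^4$ and tangent to the closed submanifold $Z(\RR)$.

\textbf{Order three.} Consider the model on $Z$ given by
\[
  \xi'=\frac{D_0+uD_1}{H},\qquad y=\xi_1+uH.
\]
It is complete, because its vector fields are bounded. By Lemma~\ref{lem:field}, the field $E$ contains $\xi_1$ and $H$ and is stable under $D_0/H$. So it is stable under $D_0$ and contains $\xi_2$ and $w$. Hence the model is observable, and its input-output equation has order three.

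We claim that, for any realization, the comparison map is defined at every state. We omit $\psi^*$ from the notation. The functions $H=\partial g/\partial u$ and $\xi_1=g-uH$ are regular at every state. So are $\xi_2=H\,\LL\xi_1$ and $w=H\,\LL\xi_2$. Since $H$ is monic in $z$, the function $z$ is integral over the local ring of the state. This ring is integrally closed, so $z$ is regular too, and the claim follows.

Lemma~\ref{lem:realfamily} with $\rho=1/H$ and Proposition~\ref{prop:lower} now give the stated property for every dimension $m<n-1+3$. Proposition~\ref{prop:upper} lifts the model to a realization of dimension $2n+3$. By the claim and parts (1) and (2) of that proposition, its states are exactly the real points with $W\neq0$. By part (3), it is complete.

\textbf{Order four.} Write $\widetilde D=\widetilde D_0+u\widetilde D_1$, and regard $H$ and $\xi_1$ as functions of $\xx\in\Aff^{2n+3}$ via $\psi_0$. The function $H$ and the coefficients of $\widetilde D_i$ lie in $\RR[\xx,1/W]$, and $\xi_1\in\RR[\xx]$. Add a state variable $v$. For a large integer $K$, the system
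\begin{equation}\label{eq:poly}
  \xx'=v^2W^KH\,\widetilde D,\qquad v'=-v^3W^K\,\widetilde D(H),\qquad y=\xi_1+u\,v^2W^KH
\end{equation}
is polynomial, and its vector fields vanish on $W=0$.

Where $W\neq0$, the functions $W$ and $vH$ are first integrals of~\eqref{eq:poly}. So is $\varepsilon=W^K(vH)^2$, and the first equation reads $\xx'=\varepsilon\widetilde D/H$. By Proposition~\ref{prop:upper}(3), its solutions exist for all time. Then $v=\mathrm{const}/H$ exists for all time as well. Hence~\eqref{eq:poly} is complete on $\RR^{2n+4}$.

The dominant map $(\psi_0,\varepsilon)$ satisfies~\eqref{eq:equivariant} for the following model on $Z\times\Aff^1$:
\[
  \xi'=\frac{\varepsilon}{H}(D_0+uD_1),\qquad \varepsilon'=0,\qquad y=\xi_1+u\,\frac{\varepsilon}{H}.
\]
Its field $E$ contains $\xi_1$ and $\varepsilon/H$, so it is stable under $D_0$. It therefore contains $\RR(Z)$ and $\varepsilon$. Thus the model is observable, and its equation has order four. Given any realization of dimension at most $n+1$, let $\xx_0$ be a state at which $\psi$ is defined and $\varepsilon\circ\psi\neq0$. This excludes only a proper algebraic subset. Lemma~\ref{lem:realfamily} with $\rho=\varepsilon(\psi(\xx_0))/H$ and Proposition~\ref{prop:lower} complete the proof.
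\end{proof}

\section{First-order DAE}\label{sec:first}

For order one, the number of states is bounded. The use of L\"uroth's theorem below parallels the construction of observable first-order realizations in~\cite{FPS}. What we add is a lift to the plane that creates no new poles.

\begin{theorem}\label{thm:first}
Let $\KK=\RR$ or $\CC$, and let $P$ be a realizable DAE of order one in $y$. There is a realization $\Sigma_*$ of $P$ of dimension two such that every state of every realization of $P$ is reproduced by a state of $\Sigma_*$.
\end{theorem}

\begin{proof}
A subfield of $\KK(\xx)$ of transcendence degree one over $\KK$ is generated by one element (L\"uroth's theorem in several variables, see~\cite[Chapter~1]{Schinzel}). So Lemma~\ref{lem:field} gives $E=\KK(\xi)$, with $\LL\xi=f_*(\xi,u)$ and $y=g_*(\xi,u)$ for some rational functions $f_*,g_*$. These data do not depend on the realization. Since $P$ has order one, $g_*$ depends on $\xi$. Write, in lowest terms,
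\[
  g_*(a/b,u)=\frac{G_0}{Q_0},\qquad b^2f_*(a/b,u)=\frac{bG_1-aG_2}{Q_1}.
\]
Here all the polynomials lie in $\KK[u][a,b]$ and are homogeneous in $(a,b)$, with $\deg G_0=\deg Q_0\geqslant1$ and $\deg G_1=\deg G_2=\deg Q_1+1$. Let $\Sigma_*$ be
\[
  (a,b)'=V(a,b,u):=\Bigl(\frac{G_1}{Q_1},\frac{G_2}{Q_1}\Bigr),\qquad y=\frac{G_0}{Q_0}.
\]
Then $(a/b)'=f_*(a/b,u)$, so $\Sigma_*$ realizes $P$.

Let $\Sigma$ be any realization, and write $\xi=\alpha/\beta$ with coprime $\alpha,\beta\in\KK[\xx]$. Two coprime forms in $\KK[u][a,b]$ remain coprime after the substitution $(a,b)=(\alpha,\beta)$. Indeed, they have finitely many common zeros $((a_i:b_i),u_i)$ in $\mathbb{P}^1(\CC)\times\CC$. After the substitution, their common zeros lie in $\{\alpha=\beta=0\}$ and in the sets $\{u=u_i,\ b_i\alpha=a_i\beta\}$. All these sets have codimension at least two.

It follows that $Q_0(\alpha,\beta,u)$ and $Q_1(\alpha,\beta,u)$ are the reduced denominators of $g$ and of $\beta\LL\alpha-\alpha\LL\beta$. Both functions are regular on the domain of $\Sigma$, so neither denominator vanishes there. As $\deg Q_0\geqslant1$, the vector $\mathbf v=(\alpha,\beta)$ does not vanish there either.

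Along a trajectory of $\Sigma$, we have $\det(\mathbf v,\mathbf v'-V(\mathbf v,u))=0$. Hence $\mathbf v'=V(\mathbf v,u)+k(t)\mathbf v$ for a continuous function $k$. By homogeneity, $\exp\bigl(-\int_0^tk\bigr)\mathbf v(t)$ is a trajectory of $\Sigma_*$ with the same output. So the state $(\alpha(\xx_0),\beta(\xx_0))$ reproduces $\xx_0$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Two states can be necessary at order one]
Over $\RR$, consider
\[
  x_1'=-ux_2,\qquad x_2'=ux_1,\qquad y=\frac{2x_1x_2}{x_1^2+x_2^2}.
\]
The input-output equation is $(y')^2=4u^2(1-y^2)$. The state $(1,0)$ responds to $u=1$ with $y=\sin2t$ for all $t\geqslant0$. A one-dimensional real system with constant input has monotone trajectories, and a rational function of a monotone function cannot oscillate forever. So the dimension in Theorem~\ref{thm:first} is optimal over $\RR$.
\end{example}

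\begin{example}[Both constraints are needed]
If the state space may be a variety, then two dimensions suffice for $P_n$: the model~\eqref{eq:complexmodel} reproduces every state of every realization. If the input-output equation may change, then three dimensions suffice: read~\eqref{eq:complexmodel} as a system on $\Aff^3$. That system contains all the trajectories of the model, but its input-output equation has order three. The unbounded cost in Theorem~\ref{thm:complex} appears only when one asks for an affine state space and for the same equation together.
\end{example}

\begin{remark}[Real equations of order two]
Our linking families sweep out $n-1$ homologically independent spheres in the state space of the model. A connected real surface has no room for them. We do not know whether a bounded number of states suffices for real second-order equations.
\end{remark}

\begin{thebibliography}{99}

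\bibitem{Cox} I.~Arzhantsev, U.~Derenthal, J.~Hausen, and A.~Laface. \emph{Cox Rings}. Cambridge University Press, 2015.

\bibitem{Danielewski} W.~Danielewski. On a cancellation problem and automorphism groups of affine algebraic varieties. Preprint, Warsaw, 1989.

\bibitem{FPS} S.~Falkensteiner, D.~Pavlov, and J.~R. Sendra. On real and observable rational realizations of input-output equations. arXiv:2303.16799.

\bibitem{Fieseler} K.-H. Fieseler. On complex affine surfaces with $\CC^+$-action. \emph{Comment. Math. Helv.} 69 (1994), 5--27.

\bibitem{Forsman} K.~Forsman. On rational state space realizations. In \emph{Nonlinear Control Systems Design 1992}, IFAC, 1993.

\bibitem{KM} N.~Karpenko and A.~Merkurjev. Essential dimension of finite $p$-groups. \emph{Invent. Math.} 172 (2008), 491--508.

\bibitem{NP} J.~N\v{e}mcov\'a and M.~Petreczky. Local Nash realizations. arXiv:1305.0441.

\bibitem{NS} J.~N\v{e}mcov\'a and J.~H. van Schuppen. Realization theory for rational systems: minimal rational realizations. \emph{Acta Appl. Math.} 110 (2010), 605--626.

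\bibitem{PP} D.~Pavlov and G.~Pogudin. On realizing differential-algebraic equations by rational dynamical systems. In \emph{Proceedings of ISSAC '22}, ACM, 2022. arXiv:2203.03555.

\bibitem{Schinzel} A.~Schinzel. \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press, 2000.

\bibitem{Sussmann} H.~J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. \emph{Math. Systems Theory} 10 (1976/77), 263--284.

\bibitem{Verdier} J.-L. Verdier. Stratifications de Whitney et th\'eor\`eme de Bertini--Sard. \emph{Invent. Math.} 36 (1976), 295--312.

\bibitem{WS} Y.~Wang and E.~D. Sontag. Algebraic differential equations and rational control systems. \emph{SIAM J. Control Optim.} 30 (1992), 1126--1149.

\end{thebibliography}

\end{document}
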